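# Short Tests and Small Weights in Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear predictive state representation (PSR) updates the predictions of a few tests by multiplying them by fixed weights. The tests can always be chosen short, and they can always be chosen so that the weights are small. We ask whether one choice can do both, and we determine the trade-off. For POMDPs with $n$ states and tests of length at most $L$, where $2n\le L\le n^2$, the smallest achievable weights are in the worst case of size $\exp(\Theta(n^2/L))$, up to constant factors. Tests of quadratic length are thus necessary and sufficient for bounded weights. The upper bound uses the minimum number of tests and assumes nothing about mixing, observability, or the number of actions and observations. A polynomial-time algorithm reaches bounded weights with tests longer by a logarithmic factor. Our main lemma also removes the dimension from the constant in Breuillard's version of Bochi's inequality for matrix products.

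&nbsp;

An environment has many linear PSRs, and there are two standard ways to pick one. The *algebraic* way is that of Littman, Sutton and Singh (2002). Their `search` procedure extends tests one step at a time and keeps each test that is linearly independent of those before it. For a POMDP with $n$ states, the tests have length at most $n$. But a test may be only barely independent, and then the weights in the update rule are enormous. No function of $n$ bounds them.

The *geometric* way is to pick tests whose outcome vectors span nearly the largest possible volume. Such a set is an approximate Auerbach basis, or barycentric spanner (Awerbuch & Kleinberg, 2008). Every other test is a combination of its members with coefficients of size at most 2. This construction, however, puts no limit on the length of the tests.

Both quantities matter for a representation that is meant to be tied to data. The length of a test is the duration of the experiment that measures it. The weights determine how much a measurement error is magnified when the prediction is used. We therefore ask how long the tests must be if the weights are to be small.

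The float/reset problem of Littman et al. already shows the difficulty. The action f moves at random along a chain of states. The action r jumps to one end, and yields the observation 1 if the system was already there. All other observations are 0. With five states, their tests are f0, r0, f0r0, f0f0r0 and f0f0f0r0, and updating the last one after a float uses the weights $0.25$, $-0.0625$ and $0.75$.[1]

Now lengthen the chain to $n$ states and continue the same list of tests. The float matrix has eigenvalues $\cos(j\pi/n)$ for $0\le j<n$. Apart from the weight on f0, the weights are therefore, up to sign, the lower coefficients of

$$\prod_{j=1}^{n-1}\Big(z-\cos\frac{j\pi}{n}\Big)=\sum_j\Big(-\frac14\Big)^j\binom{n-1-j}{j}z^{\,n-1-2j}.$$

These grow exponentially, and at $n=100$ the largest exceeds $10^7$.

A natural repair is to maximize volume among tests of length at most $\ell$. This controls the coefficients of all tests of that length, but the update rule needs tests of length $\ell+1$. Admitting those creates the same problem at $\ell+2$. We show that this regress can be stopped after $O(n^2)$ steps in every environment, and that in some environments no choice of tests stops it sooner.

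The closest earlier work uses volume arguments on the side of states and histories. Even-Dar, Kakade and Mansour (2005) used a barycentric spanner to bound the coordinates of the state in a linear model of a POMDP. Kakade, Krishnamurthy, Mahajan and Zhang (2023) used a separate basis of histories at each step of a finite horizon, so no basis has to express its own extensions. Work on sample-efficient learning usually assumes norm bounds on the PSR (e.g., Chen, Bai & Mei, 2022). We know of no earlier result on the trade-off between length and weight.

Our upper bound rests on an estimate for matrix products in the tradition of Bochi (2003) and Breuillard (2021). A uniform polynomial bound on such products, with a constant depending on the dimension, was conjectured by Epperlein and Wirth (2023); Colbrook and Stepaniants (2026) prove a bound of this kind. For us the dependence on the dimension is the essential point, and we obtain it using Peetre's $K$-functional (see Bergh & Löfström, 1976). Our lower bound adapts the method of Borwein, Erdélyi and Kós (1999) for polynomials with a multiple zero at 1.

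# 1 The Weights of a Predictive State Representation

Let $\Sigma=\mathcal A\times\mathcal O$ be the finite set of action–observation pairs. A *test* is a word $t\in\Sigma^*$, and $|t|$ is its length. We allow the null test $\varepsilon$. For a history $h$ of positive probability, $P(t|h)$ is the probability of seeing the observations of $t$ when its actions are taken after $h$.

A set $Q=\{t_1,\dots,t_q\}$ with prediction vector $p(h)=[P(t_1|h),\dots,P(t_q|h)]$ is a *linear PSR* if each test $t$ has a projection vector $m_t$ such that $P(t|h)=p(h)m_t^T$ for all $h$. After the pair $\sigma\in\Sigma$, the state becomes

$$p_i(h\sigma)=\frac{p(h)\,m_{\sigma t_i}^T}{p(h)\,m_\sigma^T}.\tag{1}$$

The *weights* of the PSR are the entries of the vectors $m_\sigma$ and $m_{\sigma t_i}$. We write $W$ for the largest absolute value of a weight.

The *linear dimension* of an environment is the least number of tests in a linear PSR (Singh, James & Rudary, 2004). A PSR of that size is *minimal*. Littman et al. showed that the linear dimension is at most the number of states of any POMDP model. Our results are as follows.

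**Theorem 1** *Every environment of linear dimension $n$ has, for each integer $L\ge n$, a minimal linear PSR whose tests have length at most $L$ and whose weights satisfy*

$$W\le 2^{\,36n^2/(L-n+1)}.$$

*In particular, tests of length at most $37n^2$ suffice for $W\le2$.*

**Theorem 2** *For each $n\ge2$ there is a POMDP with $n$ states, one action and two observations with the following property. For every $L$, every linear PSR whose tests have length at most $L$, and in which no two tests have the same predictions at all histories, satisfies*

$$3W+1\ \ge\ \exp\Big(\frac{(n-1)^2}{76(L+2)}-2\Big).$$

Theorem 2 covers all minimal PSRs. It also shows that extra tests do not help, since its proviso only forbids dividing a weight among duplicates.

Let $W(n,L)$ be the worst case, over POMDPs with at most $n$ states, of the least $W$ attained by a minimal PSR with tests of length at most $L$. Together the two theorems give

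$$\log\big(2+W(n,L)\big)=\Theta\big(1+n^2/L\big)\qquad\text{for all } n\ge 2,\ L\ge2n.$$

**Theorem 3** *Given a POMDP with rational parameters and linear dimension $n$, one can find in polynomial time a minimal linear PSR with $W\le2$ and tests of length $O(n^2\log(2n|\Sigma|))$.*

# 2 Proof of Theorem 1: Finding a Length at Which Volume Grows Slowly

The proof has three parts. We first bound products of linear maps that are nonexpanding in one norm and boundedly expanding in another. We then use this bound to compare long tests with short ones. Last, we convert the comparison into a bound on the growth of volume, and choose a length at which one more step adds little.

We begin by fixing coordinates. Take any minimal PSR, let $x(h)$ be its prediction vector, and let $u(t)=m_t^T$. Let $T_\sigma$ be the $n\times n$ matrix with columns $m_{\sigma t_i}^T$, and let $T_w$ be the product of these matrices along a word $w$. By minimality the row vectors $x(h)$ span $\mathbb R^n$. So do the column vectors $u(t)$, which include the unit vectors. We have

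$$P(t|h)=x(h)u(t),\qquad u(wt)=T_wu(t).$$

Hence $n$ tests form a linear PSR exactly when their vectors $u(t_i)$ form a basis. The projection vector of $t$ in that PSR lists the coordinates of $u(t)$ in that basis.

For a row vector $x$, define

$$N_\ell(x)=\max_{|t|\le\ell}|x\,u(t)|,\qquad B(x)=\sup_t|x\,u(t)|.$$

The supremum is finite because $x$ is a linear combination of vectors $x(h)$ and probabilities lie in $[0,1]$. Thus $B$ is a norm, and $B(xT_w)\le B(x)$ for every $w$. This is the only use we make of probabilities.

The ratio between $B$ and $N_\ell$ can be arbitrarily large, so we need an estimate that does not depend on how two norms compare. The next lemma provides one. It builds a chain of norms on which all the maps act like a single Jordan block.

**Lemma 1** *Let $F$ and $B$ be any two norms on a real or complex space of dimension $n$, and let $R\ge1$. Suppose that each of the linear maps $T_1,\dots,T_k$ satisfies $F(xT)\le RF(x)$ and $B(xT)\le B(x)$ for all $x$. Then*

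$$F(xT_1\cdots T_k)\le 21\sum_{j=0}^{n-1}\binom kj\big(42(R-1)\big)^j\,F(x).$$

**Proof:** For $\tau>0$, define the norm

$$K(\tau,x)=\min_{x=y+z}\big(F(y)+\tau B(z)\big).$$

It satisfies $K(\tau,\cdot)\le\min(F,\tau B)$ and

$$K(\tau,x)\le K(\tau',x)\le(\tau'/\tau)\,K(\tau,x)\qquad\text{for }\tau\le\tau'.\tag{2}$$

Call $y$ *rigid at $\tau$* if $K(\tau,y)=F(y)$. If $x=y+z$ is an optimal decomposition at $\tau$, then $y$ is rigid at $\tau$, because

$$F(y)+\tau B(z)=K(\tau,x)\le K(\tau,y)+\tau B(z).$$

*Choosing the scales.* We construct $\tau_0>\tau_1>\cdots$ and write $K_i=K(\tau_i,\cdot)$. Take $\tau_0$ so large that $\tau_0B\ge F$. Then $K_0=F$, and every vector is rigid at $\tau_0$.

At stage $i$, stop if no nonzero vector is rigid at $\tau_i$. Otherwise let

$$g_i(\lambda)=\min\{K(\lambda,y): y\text{ is rigid at }\tau_i,\ F(y)=1\},$$

a minimum over a nonempty compact set. By (2), $g_i$ is continuous. It tends to $0$ as $\lambda\to0$, and $g_i(\tau_i/2)\ge1/2$. Choose $\lambda_i\le\tau_i/2$ with $g_i(\lambda_i)=1/2$, and set $\tau_{i+1}=2\lambda_i/21$. Then $\tau_{i+1}\le\tau_i/21$, and (2) gives

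$$F(y)\le2K(\lambda_i,y)\le21K_{i+1}(y)\qquad\text{for every $y$ rigid at }\tau_i.\tag{3}$$

*The construction stops by stage $n$.* Suppose it does not stop at stage $i$. Take $y$ attaining $g_i(\lambda_i)$, and an optimal decomposition $y=y'+z'$ at $\lambda_i$. Put $a=F(y')\le1/2$. Then

$$\lambda_iB(z')=\tfrac12-a,\qquad F(z')\le1+a,\qquad K_i(z')\ge1-a.$$

The vector $z_i=z'/K_i(z')$ therefore has $F(z_i)\le3$ and $B(z_i)\le1/(2\lambda_i)$. Since $K_j\le\min(F,\tau_jB)$, we obtain

$$K_i(z_i)=1,\qquad K_j(z_i)\le3\ \ (j<i),\qquad K_j(z_i)\le21^{-(j-i)}\ \ (j>i).$$

These vectors are linearly independent. Indeed, suppose that $\sum_ic_iz_i=0$ is a nontrivial finite relation, and choose $j$ to maximize $6^j|c_j|$. Then

$$|c_j|\le\sum_{i\ne j}|c_i|K_j(z_i)<|c_j|\Big(\sum_{d\ge1}3\cdot6^{-d}+\sum_{d\ge1}(6/21)^d\Big)=|c_j|\Big(\frac35+\frac25\Big),$$

a contradiction. So the construction stops at some stage $r$ with $1\le r\le n$. Set $K_i=0$ for $i>r$.

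*The action of one map.* Let $1\le i<r$, and let $x=y+z$ be optimal at $\tau_i$. By (2),

$$K_{i+1}(z)\le\tau_{i+1}B(z)\le(\tau_{i+1}/\tau_i)K_i(x)\le K_{i+1}(x).$$

Hence $K_{i+1}(y)\le2K_{i+1}(x)$, and (3) gives $F(y)\le42K_{i+1}(x)$. This last inequality also holds for $i=r$, because then $y=0$. So for each of the given maps $T$,

$$K_i(xT)\le RF(y)+\tau_iB(z)\le K_i(x)+42(R-1)K_{i+1}(x).$$

Induction on $k$ with Pascal's rule now yields

$$K_1(xT_1\cdots T_k)\le\sum_{j=0}^{r-1}\binom kj\big(42(R-1)\big)^jK_{1+j}(x).$$

Every $K_i$ is at most $F$, and $F\le21K_1$ by (3) with $i=0$. The lemma follows. □

We pause to record a consequence outside PSRs. For a bounded set $S$ of complex $n\times n$ matrices and any operator norm, let $\|S^k\|$ be the supremum of the norms of $k$-fold products. The joint spectral radius is $\rho(S)=\lim_k\|S^k\|^{1/k}$. Breuillard (2021, Theorem 6), refining Bochi (2003), proved that $\|S^{2n^2}\|\le2^7n^4\rho(S)\|S\|^{2n^2-1}$. Lemma 1 makes the length linear and the constant absolute.

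**Corollary 1** $\ \|S^{2n}\|\le168\,\rho(S)\,\|S\|^{2n-1}$.

**Proof:** Scale so that $\|S\|=1$. The claim is trivial if $\rho(S)\ge1/168$. Otherwise take $\rho(S)<\gamma<1/168$. There is a norm in which all members of $S/\gamma$ are nonexpanding (Rota & Strang, 1960). Lemma 1 with $R=1/\gamma$ gives

$$\|S^{2n}\|\le\gamma^{2n}\cdot21\cdot4^n(42/\gamma)^{n-1}\le\gamma(168\gamma)^n\le\gamma.$$

Let $\gamma$ decrease to $\rho(S)$. □

We return to tests. Write $\beta(k)=\sum_{j<n}\binom kj$. We use the standard bounds $\beta(k)\le2^k$ and, for $k\ge n$, $\beta(k)\le(ek/n)^n$.

**Lemma 2** *For all integers $b,s\ge1$ and $k\ge0$,*

$$N_{bk}\le84^{\,n+n^2/s}\,\beta(k)\,N_{b(n+s-2)}.$$

**Proof:** Put $R=2\cdot84^{n/s}$ and define the norm

$$F(x)=\sup_{j\ge0}R^{-j}N_{bj}(x).$$

If $|w|\le b$, then $N_{bj}(xT_w)\le N_{b(j+1)}(x)$, and so $F(xT_w)\le RF(x)$. A test $t$ of length at most $bk$ is a concatenation of $k$ such words, some possibly empty. Moreover $|x\,u(t)|=N_0(xT_t)\le F(xT_t)$. Lemma 1 therefore gives, for every $k$,

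$$N_{bk}\le21(42R)^{n-1}\beta(k)\,F.\tag{4}$$

For $j\ge n+s-1$, it follows that

$$R^{-j}N_{bj}\le21(42R)^{n-1}(2/R)^{n+s-1}F=F/4.$$

So the supremum defining $F$ is attained at some $j\le n+s-2$, and $F\le N_{b(n+s-2)}$. Substitute this in (4), and note that $21(42R)^{n-1}\le84^{n+n^2/s}$. □

The *volume* of $n$ tests is $|\det[u(t_1),\dots,u(t_n)]|$. Let $V(\ell)$ be the largest volume of $n$ tests of length at most $\ell$. Lemma 2 with $b=s=1$ shows that $N_{n-1}$ is a norm, so $V(\ell)>0$ for $\ell\ge n-1$.

**Lemma 3** *Let $\ell'\ge\ell\ge n-1$, and let $Q$ attain $V(\ell)$. In the PSR $Q$:*

*(a) the entries of $m_t$ have size at most $V(\ell')/V(\ell)$ whenever $|t|\le\ell'$;*

*(b) if $N_{\ell'}\le GN_\ell$, these entries also have size at most $G$, and $V(\ell')\le(nG)^nV(\ell)$.*

**Proof:** By Cramer's rule, replacing $t_i$ by $t$ multiplies the volume by the absolute value of the $i$th entry of $m_t$. This proves (a).

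That entry equals $x_iu(t)$, where $x_1,\dots,x_n$ is the basis dual to $u(t_1),\dots,u(t_n)$. By (a) with $\ell'=\ell$, we have $N_\ell(x_i)\le1$. Hence $N_{\ell'}(x_i)\le G$. Any $n$ tests of length at most $\ell'$ thus have a coordinate matrix with entries of size at most $G$, and its determinant has size at most $n!\,G^n$. □

We can now choose the tests. Suppose first that $L\ge4n$. Put $b=\lfloor L/(4n)\rfloor$ and $\ell_0=b(2n-2)$. Then $n-1\le\ell_0\le L/2$ and $L+1\le8nb$. Lemma 2 with $s=n$ and $k=8n$ gives

$$N_{L+1}\le(84^2\cdot22)^nN_{\ell_0}.$$

Since $n\le1.5^n$ and $1.5\cdot84^2\cdot22<2^{18}$, Lemma 3(b) gives

$$\prod_{\ell=\ell_0}^{L}\frac{V(\ell+1)}{V(\ell)}=\frac{V(L+1)}{V(\ell_0)}\le2^{18n^2}.$$

The product has at least $L/2$ factors, so some $\ell$ in this range has $V(\ell+1)/V(\ell)\le2^{36n^2/L}$. Let $Q$ attain $V(\ell)$. Every test appearing in Equation 1 has length at most $\ell+1$. Lemma 3(a) therefore gives $W\le2^{36n^2/L}$, which implies the stated bound.

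Suppose instead that $n\le L<4n$. Put $s=L-n+1\le3n$, and let $Q$ attain $V(L)$. Apply Lemma 2 with $b=1$ and $k=L+1\le4n$, for which $\beta(k)\le11^n$. Lemma 3(b) gives

$$W\le84^{n^2/s}\,924^{\,n}\le(84\cdot924^3)^{n^2/s}\le2^{36n^2/s}.$$

Theorem 1 is proved.

For the $n$-state float/reset problem, the exponential weights found above are thus a consequence of the choice of tests. Some other $n$ tests, of length $O(n^2)$, have all their weights in $[-2,2]$.

# 3 Proof of Theorem 2: An Environment That Needs Long Tests

In float/reset, the weights were the coefficients of a polynomial vanishing at the eigenvalues of the dynamics. We now construct an environment in which every PSR gives rise to such a polynomial, and in which the eigenvalues crowd near 1. The following lemma shows that crowding forces large coefficients. It is a version, for clustered zeros, of the multiplicity bound of Borwein et al. (1999).

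**Lemma 4** *Let $f$ be a polynomial of degree at most $D$, with $|f(0)|=1$ and all coefficients of size at most $M$. If $f$ has $k\ge1$ zeros within distance $k/(16(D+1))$ of the point 1, then*

$$\ln M\ge\frac{k^2}{76(D+1)}-2.$$

**Proof:** Put $r=k/(D+1)<1$, and call the zeros $\zeta_1,\dots,\zeta_k$. On the circle $|z-1|=r$,

$$|f(z)|\le M(1+r)^{D+1}/r\le Me^k/r.$$

Apply the maximum principle to $f(z)/\prod_i(z-\zeta_i)$. For $|z-1|\le r/16$, this gives

$$|f(z)|\le(Me^k/r)(2/15)^k\le Me^{-k}/r.$$

Throughout the open unit disc, $|f(z)|\le M/(1-|z|)$. At points of the disc with $|z-1|\le r/16$ we have $1-|z|\le r$, so there this bound improves by the factor $e^{-k}$.

Let $\phi(w)=(w+w^2)/2$. For $|\theta|\le\pi$,

$$|\phi(e^{i\theta})|=\cos(\theta/2)\le1-\theta^2/\pi^2,\qquad|\phi(e^{i\theta})-1|\le3|\theta|/2.$$

The improved bound therefore applies at $\phi(e^{i\theta})$ when $0<|\theta|\le r/24$. Since $\ln|f\circ\phi|$ is subharmonic and vanishes at $0$,

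$$0\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln\frac{M\pi^2}{\theta^2}\,d\theta-\frac{kr}{24\pi}=\ln M+2-\frac{k^2}{24\pi(D+1)}.$$

Finally, $24\pi<76$. □

The *fuse* environment has $n-1$ burning states and one spent state. It starts in a uniformly random burning state. At each step, burning state $i$ persists with probability

$$z_i=\Big(1+\frac{i}{32n^2}\Big)^{-1},\qquad i=1,\dots,n-1,$$

and otherwise moves to the spent state, which is absorbing. The observation is 0 on arrival in a burning state and 1 on arrival in the spent state. There is only one action, so we write tests as words in 0 and 1.

From burning state $i$, a test $t$ succeeds with probability $g_t(z_i)$, where

$$g_t(z)=\begin{cases}z^j&\text{if }t=0^j,\\ z^j(1-z)&\text{if }t=0^j1^{j'}\text{ with }j'\ge1,\\ 0&\text{otherwise.}\end{cases}$$

Note that $\deg g_t\le|t|$. Tests with the same polynomial also agree from the spent state, so they have the same predictions at all histories.

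Let $Q$ be a PSR as in Theorem 2. We may assume $L\le n^2$, since otherwise the claimed lower bound is less than 1. Some test in $Q$ has a nonzero polynomial. Let $t\in Q$ be one whose polynomial has the largest degree, say $d\le L$. The test $0t$ has polynomial $zg_t(z)$, and the entries $w_j$ of $m_{0t}$ are weights of the PSR. Put

$$g(z)=zg_t(z)-\sum_jw_j\,g_{t_j}(z).$$

After the history $0^a$, the probability of burning state $i$ is proportional to $z_i^a$. The defining equation of $m_{0t}$ thus says that $\sum_iz_i^ag(z_i)=0$ for all $a\ge0$. The $z_i$ are distinct, so the Vandermonde determinant shows that $g(z_i)=0$ for every $i$.

The polynomial $g$ has degree $d+1$ and leading coefficient $\pm1$. A monomial $z^a$ occurs in at most three of the test polynomials, namely $z^a$, $z^a(1-z)$ and $z^{a-1}(1-z)$. Each of these belongs to at most one test in $Q$. So every coefficient of $g$ has size at most $3W+1$.

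Now reverse the coefficients. The polynomial $f(z)=z^{d+1}g(1/z)$ has degree at most $L+1$ and satisfies $|f(0)|=1$. It vanishes at the $n-1$ points $1+i/(32n^2)$. Because $L+2\le2n^2$, these lie within $(n-1)/(16(L+2))$ of 1. Lemma 4 with $D=L+1$, $k=n-1$ and $M=3W+1$ proves Theorem 2.

The example needs no extreme parameters. Its transition probabilities are rationals with $O(\log n)$ bits.

# 4 Proof of Theorem 3: Constructing the PSR from a POMDP

The proof of Theorem 1 maximizes volume over exponentially many tests. We replace this by an approximate start followed by local exchanges. The start follows the volume approximation of Betke and Henk (1993), and the exchange rule is that of Awerbuch and Kleinberg (2008). What must be shown is that the exchanges end quickly, even though each may create new and longer candidates.

First compute matrices $T_\sigma$ and a vector $u(\varepsilon)$ of the minimal dimension $n$. This is the minimization of a weighted automaton (Schützenberger, 1961), which takes polynomial time by Gaussian elimination. The choice of coordinates affects neither weights nor ratios of volumes. Then run:

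```
balance():
    Q ← empty list
    repeat n times
        choose x ≠ 0 with x u(t) = 0 for all t in Q
        append probe(x) to Q
    while, for some t of the form σ or σt_j,
          some entry i of m_t has size greater than 2
        replace t_i by t
    return Q
```

The subroutine `probe` returns a test $t$ of length at most $2n$ with

$$|x\,u(t)|\ge(|\Sigma|+1)^{-n}N_{2n}(x).\tag{5}$$

To implement it, compute the matrices

$$\Gamma_0=u(\varepsilon)u(\varepsilon)^T,\qquad\Gamma_{j+1}=\Gamma_0+\sum_\sigma T_\sigma\Gamma_jT_\sigma^T,$$

so that $x\Gamma_jx^T=\sum_{|t|\le j}(x\,u(t))^2$. The sum for $j=2n$ splits into $|\Sigma|+1$ computable parts, one for the null test and one for each first symbol. Choose the largest part. Stop if it is the null test, and otherwise output the symbol $\sigma$ and continue with $xT_\sigma$ and $j-1$. There are at most $2n$ choices, and each retains at least a fraction $1/(|\Sigma|+1)$ of the sum. This gives (5).

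Let $X$ have as its rows the vectors $x_1,\dots,x_n$ chosen in the first loop, and let $U$ have as its columns the vectors $u(t_i)$ found there. Then $XU$ is triangular, and its diagonal entries satisfy (5). In particular, $X$ and $U$ are invertible. For the matrix $U'$ of any $n$ tests of length at most $2n$,

$$|\det XU'|\le n!\prod_iN_{2n}(x_i)\le n!\,(|\Sigma|+1)^{n^2}|\det XU|.$$

So the initial volume is at least $V(2n)/\big(n!\,(|\Sigma|+1)^{n^2}\big)$.

Each exchange more than doubles the volume and increases the greatest test length by at most one. After $k$ exchanges, Lemma 2 with $b=1$ and $s=n$, together with Lemma 3(b), gives

$$\frac{2^k}{n!\,(|\Sigma|+1)^{n^2}}\le\frac{V(2n+k)}{V(2n)}\le\big(n\cdot84^{2n}\beta(2n+k)\big)^n.$$

Taking logarithms,

$$k\le n^2\log_2(2n+k)+O\big(n^2\log(|\Sigma|+1)\big).$$

Hence $k=O(n^2\log(2n|\Sigma|))$. The loop therefore halts, with $W\le2$ and all tests of length at most $2n+k$.

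Every step is linear algebra on the matrices $\Gamma_j$ and on products along words of polynomial length. All numbers thus have polynomially many bits, and Theorem 3 is proved.

# 5 Conclusion

Short tests and small weights can be had together, without adding a single test to the representation. The price of bounded weights is an increase in test length from $n$ to order $n^2$. An environment with one action and two observations already forces this price, and no number of further actions or observations raises it by more than a constant factor. We close with what the results leave open.

**Very short tests.** The trade-off is determined, up to the constant in the exponent, for $L\ge2n$. At $L=n$ we have shown only that the worst-case weights lie between $\exp(\Omega(n))$ and $\exp(O(n^2))$. We have not tried to optimize any constants.

**Computation.** The length guaranteed by `balance` exceeds the optimal worst-case length by a logarithmic factor. We do not know whether a polynomial-time algorithm can avoid this factor.

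**Learning.** A learner seeking an $n$-test PSR loses no environment by confining its weights to $[-2,2]$ and its tests to length $37n^2$. In such a PSR, errors of size $\delta$ in the predictions change the numerator and denominator of Equation 1 by at most $2n\delta$. This does not by itself make learning easy. The denominator can be small, long tests can be hard to observe, and the stability conditions used in learning theory control sums over all futures. Those difficulties can be properties of the environment, whereas large update weights can always be removed by choosing other tests.

## Footnotes

[1] Littman et al. attach these weights to r0, f0r0 and f0f0r0. They belong to f0, r0 and f0f0r0, as one can confirm at the reset state.
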